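# THE POWER OF STANDARD INFORMATION FOR LINEAR TENSOR PRODUCT PROBLEMS IN THE RANDOMIZED SETTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $d$-fold tensor power of a continuous linear functional on a separable real reproducing kernel Hilbert space $H$. We ask how many exact function values a randomized algorithm, possibly adaptive and non-linear, needs to reduce the initial error by a factor $\varepsilon$.

We answer this with two univariate tests. The first asks whether importance sampling works at points of the domain. For every $H$ it characterizes strong tractability: either $\lceil\varepsilon^{-2}\rceil$ values suffice for all $d$, or the required number grows at least linearly in $d$. The second test also admits complex *virtual points*, which obey all homogeneous polynomial identities obeyed by point evaluations. Our main result is that, for every $H$, failure of the second test implies the curse of dimensionality.

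Conversely, passing the second test implies polynomial tractability if $H$ is finite dimensional. The same is true, under a moment condition on the functional, if $H$ is a weighted space of entire functions of finite order in which polynomials are dense. In these cases the problem is strongly tractable, or tractable but not strongly, or subject to the curse, and the two tests decide which. All three possibilities occur. Under the same assumptions we characterize the curse for tensor powers of compact operators into Hilbert spaces.

As an illustration, integration over a cube with respect to a tensor power of an integrable weight is always tractable for the Gaussian kernel. It is strongly tractable exactly when the weight does not change sign.

*Key words and phrases.* Tensor product problems, randomized algorithms, importance sampling, tractability, curse of dimensionality.

## 1. INTRODUCTION

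Wasilkowski and Woźniakowski [22] proved that random function values (the class $\Lambda^{\rm std}$) are as powerful as arbitrary linear functionals (the class $\Lambda^{\rm all}$) for $L_2$-approximation in reproducing kernel Hilbert spaces. The two classes give the same order of convergence and the same tractability. Their bounds were sharpened in [9, 3], and further notions of tractability were covered in [12]. For other linear problems the comparison is much less understood. It is already non-trivial for a linear functional, which costs a single evaluation from $\Lambda^{\rm all}$.

The best general upper bound is due to Hinrichs [7]. For a pointwise non-negative kernel and integration with respect to a probability density, importance sampling reduces the initial error by $\varepsilon$ with $\lceil\frac{\pi}{2}\varepsilon^{-2}\rceil$ samples. Novak and Woźniakowski [15] showed that the exponent $2$ is sharp for tensor products of decomposable kernels. Exponential lower bounds are known for *deterministic* algorithms in many tensor product spaces; see [8, 16, 21]. On the other hand, there are non-trivial tensor product functionals which $d+1$ function values determine exactly [14]. To our knowledge, the literature contains no general criterion that decides tractability of tensor product functionals in the randomized setting.

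We study the functional $I_d(f)=\langle f,h^{\otimes d}\rangle$ on $H^{\otimes d}$, where $\|h\|=1$. In Section 2 we define two numbers
$$\sigma^{\rm real}\le\sigma^{\rm virt}\le 1$$
that depend only on $H$ and $h$. Roughly, $\sigma^{\rm real}=1$ means that $h$ is a leading eigenfunction of the $L_2$-approximation problem of [22] for *some* weight. The condition $\sigma^{\rm virt}=1$ allows this weight to sit on complex virtual points. We prove the following for the minimal number $n^{\rm ran}(\varepsilon,d)$ of function values.

- If $\sigma^{\rm virt}<1$, then $n^{\rm ran}(\varepsilon,d)$ grows at least exponentially in $d$ for each $\varepsilon<1$. This holds for every $H$ and is our main result (Theorem 1).
- If $\sigma^{\rm real}=1$, then $n^{\rm ran}(\varepsilon,d)\le\lceil\varepsilon^{-2}\rceil$. Otherwise it grows at least linearly in $d$. This too holds for every $H$ (Theorem 2).
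- If $\sigma^{\rm virt}=1$, then $n^{\rm ran}(\varepsilon,d)$ is bounded by a polynomial in $d$ and $\varepsilon^{-1}$, provided that $H$ is finite dimensional or that $H$ and $h$ satisfy the analyticity assumption (E) of Section 4 (Theorem 3).

So, in the last two cases, the curse can be broken if and only if it can be broken by importance sampling in the complex domain. Section 5 extends this to compact operators, and Section 6 treats the Gaussian kernel.

Several ingredients have precedents. Complex sampling is a well-known remedy for sign problems in physics [17], and our estimator resembles Gurvits's estimator for permanents [6]. We simulate virtual points with the diagonal device of [14]. We pass to an average case as Bakhvalov did [1]. Bounding the number of nodes by the rank of a matrix is related to the Schur product technique of [21, 8], which requires special quadratic identities. Our new tool is an inequality for Schatten quasi-norms with exponent near zero. It applies to arbitrary polynomial identities and tensorizes with arbitrarily small loss. On the Boolean cube, a related inequality for sparse functions appears in [11].

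Three limitations should be stated. We do not prove the converse of Theorem 1 for arbitrary infinite dimensional spaces. The base of the exponential in Theorem 1 comes from a compactness argument and is not explicit. Finally, the algorithms of Theorem 3 extrapolate, so they rely on exact function values.

## 2. TENSOR PRODUCT PROBLEMS

Let $H$ be a separable Hilbert space of real functions on a set $D$, with a measurable reproducing kernel $K$. Fix $h\in H$ with $\|h\|=1$, and put
$$H_d=H^{\otimes d},\qquad h_d=h^{\otimes d},\qquad I_d(f)=\langle f,h_d\rangle .$$
We also write $\|\cdot\|$ for the norm of the complexification of $H_d$. A *rule with $n$ nodes* is a functional $Q(f)=\sum_{i=1}^n c_if(\mathbf x_i)$ with $c_i\in\mathbb R$ and $\mathbf x_i\in D^d$. It acts entrywise on matrix-valued functions.

### 2.1. Randomized Setting

A randomized algorithm $A$ draws a random element, computes at most $n$ values of $f$ at adaptively chosen points, and returns a number. The points and the output are jointly measurable functions of the random element and of the values seen so far. We set
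$$e^{\rm ran}(n,d)=\inf_A\sup_{\|f\|\le1}\big(\mathbb E|I_d(f)-A(f)|^2\big)^{1/2},\qquad n^{\rm ran}(\varepsilon,d)=\min\{n:e^{\rm ran}(n,d)\le\varepsilon\}.$$
The initial error is $1$, and throughout $\varepsilon\in(0,1)$.

The problem is *tractable* if $n^{\rm ran}(\varepsilon,d)$ is bounded by a polynomial in $d$ and $\varepsilon^{-1}$, and *strongly tractable* if it is bounded by a polynomial in $\varepsilon^{-1}$. It suffers from the *curse of dimensionality* if $n^{\rm ran}(\varepsilon,d)\ge cC^d$ for some $\varepsilon$, some $c>0$, some $C>1$, and all $d$.

### 2.2. Real and Virtual Points

Let $V\subseteq H$ be a closed subspace containing $h$, and let $Z$ be a set of continuous real-linear maps $z:V\to\mathbb C$. A finite measure $\nu$ on $Z$ is *contractive* if
$$\int|z(f)|^2\,d\nu(z)\le\|f\|^2\qquad\forall f\in V.$$
Define
$$\sigma(V,Z)^2=\sup\Big\{\int|z(h)|^2\,d\nu(z):\ \nu\text{ contractive and finitely supported}\Big\}.$$
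With $\delta_x(f)=f(x)$, we put $\sigma^{\rm real}=\sigma(H,\{\delta_x:x\in D\})$.

For a measure $\nu$ on $D$, consider the operator $Wg=\int g(t)K(\cdot,t)\,d\nu(t)$ of [22]. The measure is contractive with $\int h^2d\nu=1$ exactly when the largest eigenvalue of $W$ is $1$ and $h$ is a corresponding eigenfunction.

Now let $\dim V<\infty$. A real-linear $z:V\to\mathbb C$ is a *virtual point* of $V$ if
$$P(f_1,\dots,f_m)\equiv0\ \text{ on }D\quad\Longrightarrow\quad P(z(f_1),\dots,z(f_m))=0$$
for all $f_1,\dots,f_m\in V$ and all homogeneous complex polynomials $P$. The set $Z_V$ of virtual points is the complex Zariski closure of the cone over the point evaluations. It is closed, and it is invariant under conjugation and under multiplication by scalars. We put
$$\sigma^{\rm virt}=\inf\{\sigma(V,Z_V):\ h\in V\subseteq H,\ \dim V<\infty\}.$$
Clearly $\sigma^{\rm real}\le\sigma^{\rm virt}\le1$.

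**Lemma 1.** *There are $a_1,a_2,\ldots\in V$, finitely many if $\dim V<\infty$, such that*
$$\sum_k\|a_k\|^2\le\sigma(V,Z)^2\qquad\text{and}\qquad|z(h)|^2\le\sum_k|z(a_k)|^2\quad\forall z\in Z.$$

*Proof.* Let $T_z$ be the positive operator of rank at most two with $\langle T_zf,f\rangle=|z(f)|^2$. If $Z$ is finite, then $\sigma(V,Z)^2$ is the value of a finite dimensional semidefinite program. The program is strictly feasible, since small weights are contractive. By duality there is an operator $C\ge0$ with $\operatorname{tr}C\le\sigma(V,Z)^2$ and $\operatorname{tr}(CT_z)\ge|z(h)|^2$ for all $z\in Z$.

For general $Z$, each of these constraints is weak\* closed in the weak\* compact set $\{C\ge0:\operatorname{tr}C\le\sigma(V,Z)^2\}$. Any finitely many of them can be satisfied, so all of them can. It remains to write $C=\sum_k\langle\cdot,a_k\rangle a_k$. □

### 2.3. Two Error Bounds

The first bound concerns importance sampling. Averaging a measure with its image under $z\mapsto\bar z$ does not change $\int|z(f)|^2d\nu$. We may therefore always assume invariance under conjugation.

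**Lemma 2.** *Let $\nu$ be contractive on $H$ and invariant under conjugation, with $\beta=\int|z(h)|^2d\nu>0$. Let $z_1,\dots,z_d$ be independent with law $\beta^{-1}|z(h)|^2d\nu(z)$, and put*
$$Y(f)=\beta^d\operatorname{Re}\frac{(z_1\otimes\dots\otimes z_d)(f)}{z_1(h)\cdots z_d(h)}.\tag{1}$$
*For $\|f\|\le1$, the mean of $n$ independent copies of $Y(f)$ approximates $I_d(f)$ with mean square error at most $n^{-1}+1-\beta^d$.*

*Proof.* The formula $\langle Wf,g\rangle=\int z(f)\overline{z(g)}\,d\nu$ defines an operator on $H$ with $0\le W\le1$. The same formula for the product measure defines $W^{\otimes d}$. Hence
$$\mathbb EY(f)=\langle f,W^{\otimes d}h_d\rangle,\qquad \mathbb EY(f)^2\le\beta^d\langle W^{\otimes d}f,f\rangle\le1.$$
The squared bias is at most $\|(1-W^{\otimes d})h_d\|^2\le\langle(1-W^{\otimes d})h_d,h_d\rangle=1-\beta^d$. □

The second bound says that no algorithm succeeds if $h_d$ can be hidden in noise of small norm.

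**Lemma 3.** *Let $f_1,f_2,\dots$ belong to the complexification of $H_d$, with $\sum_k\|f_k\|^2\le\alpha^2$ and $\alpha>0$. Suppose that*
$$|Q(h_d)|^2\le\sum_k|Q(f_k)|^2$$
*for every rule $Q$ with $n$ nodes. Then $e^{\rm ran}(n,d)\ge1-5\alpha^{1/3}$.*

*Proof.* We may assume that $\alpha<1$. By passing to real and imaginary parts, we may also assume that the $f_k$ are real. Let $G=\alpha^{-1/2}\sum_k\xi_kf_k$ with independent standard normal $\xi_k$. Then $\mathbb E\|G\|^2\le\alpha$, and
$$Q(h_d)^2\le\alpha\,\mathbb E\,Q(G)^2\tag{2}$$
for all rules with $n$ nodes.

Fix the random element of an algorithm, and let $P_\pm$ be the law of the values it observes on the input $f=\pm h_d+G$. For given nodes, let $Q_i$ be evaluation at $\mathbf x_i$ minus the best linear predictor of $G(\mathbf x_i)$ from the earlier nodes. Put $v_i=\mathbb E\,Q_i(G)^2$.

Given the first $i-1$ observations, $Q_i(f)$ is normal with mean $\pm Q_i(h_d)$ and variance $v_i$. If $v_i=0$, then $Q_i(h_d)=0$ by (2), and we omit this index. For fixed nodes the variables $Q_i(G)$ are uncorrelated. So (2), applied to $Q=\sum_iv_i^{-1}Q_i(h_d)Q_i$, gives
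$$\sum_iQ_i(h_d)^2/v_i\le\alpha.$$
By the chain rule, the relative entropy of $P_+$ with respect to $P_-$ is at most $2\alpha$. By Pinsker's inequality, their total variation distance is at most $\sqrt\alpha$.

Put $r=\alpha^{1/3}$ and $f_\pm=(\pm h_d+G)/(1+r)$. This rescaling does not affect the last bound. With probability at least $1-r$ we have $\|G\|\le r$, and then $\|f_\pm\|\le1$ and $\pm I_d(f_\pm)\ge1-2r$. Let $A$ have error $e$. We may clip its output to $[-1,1]$. Then $\pm\mathbb EA(f_\pm)\ge1-4r-e$, and so
$$1-4r-e\le\tfrac12\big(\mathbb EA(f_+)-\mathbb EA(f_-)\big)\le\sqrt\alpha\le r.\qquad\square$$

## 3. MAIN RESULT

**Theorem 1.** *Let $H$ be arbitrary and let $\sigma^{\rm virt}<1$. Then there are $p,\theta\in(0,1)$ such that, for all $n,d\ge1$,*
$$e^{\rm ran}(n,d)\ge1-5\,(n^{1/p}\theta^d)^{1/3}.$$
*Consequently $n^{\rm ran}(\varepsilon,d)\ge\big(\tfrac{1-\varepsilon}5\big)^{3p}\theta^{-pd}$, and the problem suffers from the curse of dimensionality.*

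We need a determinant inequality. Suppose that the matrices $B_1,\dots,B_N$ commute and that all their joint eigenvalues have Euclidean norm at least one. Then $\det\sum_kB_k^*B_k\ge1$, which is a form of Oppenheim's inequality. The next lemma is a stable version, uniform in the size and in the norms of the matrices. Its first step uses the idea of operator scaling [5]. Related results on bounded commuting operators in finite von Neumann algebras are in [18].

Let $\mathcal R$ be a finite set of polynomials in $N$ non-commuting variables. A tuple $B=(B_1,\dots,B_N)$ of complex $q\times q$ matrices is an *$\eta$-solution* if, for each $R\in\mathcal R$, at most $\eta q$ singular values of $R(B)$ exceed $\eta$.

**Lemma 4.** *Assume that $\mathcal R$ contains all commutators $u_ku_l-u_lu_k$, and that every common zero $u\in\mathbb C^N$ of $\mathcal R$ satisfies $\sum_k|u_k|^2\ge1$. For each $\delta\in(0,1)$ there is $\eta>0$ such that every $\eta$-solution, of any size, satisfies*
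$$\det\Big(\delta^2+\sum_{k=1}^NB_k^*B_k\Big)\ge1 .$$

*Proof.* Let $\tau$ denote the normalized trace. For a tuple $B$ put
$$B_0=\delta,\qquad S=\Big(\sum_{k=0}^NB_k^*B_k\Big)^{1/2},\qquad V_k=B_kS^{-1}\quad(0\le k\le N).$$
Then $\sum_kV_k^*V_k=1$ and $0<V_0=\delta S^{-1}\le1$.

Let $b(\eta)\ge2\ln\delta$ be the infimum of $\tau(\ln S^2)$ over all $\eta$-solutions of all sizes, with $\inf\emptyset=\infty$. As $\eta\downarrow0$ it increases to a limit $b$, and it suffices to show that $b>0$. Suppose that $b\le0$. Choose $\eta_j$-solutions with $\eta_j\to0$ and $\tau(\ln S^2)\to b$. We suppress the index $j$ on matrices.

*Step 1: $\tau|\sum_kV_kV_k^*-1|\to0$.* Let $Y=-\operatorname{sign}(\sum_kV_kV_k^*-1)$ and $X=(1+tY)^{1/2}$, where $0<t\le\frac12$. Since $\|X\|\|X^{-1}\|\le2$, the tuple $XBX^{-1}$ is a $2\eta_j$-solution. For this tuple, $S^2$ is replaced by
$$X^{-1}S\Big(1+t\sum_kV_k^*YV_k\Big)SX^{-1}.$$
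Take determinants and use $x-x^2\le\ln(1+x)\le x$ for $|x|\le\frac12$. This gives
$$b(2\eta_j)\le\tau(\ln S^2)-t\,\tau\Big|\sum_kV_kV_k^*-1\Big|+t^2.$$
Let $j\to\infty$, divide by $t$, and let $t\to0$.

*Step 2: an exact solution.* We use the following standard facts; see [19, Appendices A and B].

- The tracial ultraproduct $\mathcal M$ of matrix algebras is a von Neumann algebra with a faithful normal trace $\tau$, which is the ultralimit of the normalized traces.
- The closed densely defined operators affiliated with $\mathcal M$ form a $*$-algebra. Its injective positive elements are invertible in it.
- The trace $\operatorname{rk}X$ of the range projection of $X$ is subadditive, and $\operatorname{rk}(XY)\le\min(\operatorname{rk}X,\operatorname{rk}Y)$.

Our sequences of contractions define elements $V_k\in\mathcal M$. By Step 1,
$$\sum_kV_k^*V_k=\sum_kV_kV_k^*=1.\tag3$$
Pass to the limit in $\tau(-\ln\max(V_0,t))$ and then let $t\downarrow0$. We obtain, in $\mathcal M$,
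$$\tau(-\ln V_0)\le b/2+\ln(1/\delta).\tag4$$
Hence $V_0$ is injective. Define the affiliated operators $S=\delta V_0^{-1}$ and $B_k=V_kS$. They satisfy $S^2=\delta^2+\sum_{k\ge1}B_k^*B_k$.

We claim that $R(B)=0$ for all $R\in\mathcal R$. For $0<t<1$ put $B_k^{t}=\delta V_k\max(V_0,t)^{-1}$. Since $\tau(-\ln V_0)$ is bounded, we have $\operatorname{rk}(B_k-B_k^t)=O(1/\ln t^{-1})$, both for the matrices and in the limit. The same bound then holds for $R(B)-R(B^t)$.

Thus at most a fraction $\eta_j+O(1/\ln t^{-1})$ of the singular values of the matrix $R(B^t)$ exceed $\eta_j$. For fixed $t$ these matrices are uniformly bounded, and they represent the element $R(B^t)$ of $\mathcal M$. Therefore this element has rank $O(1/\ln t^{-1})$, and so does $R(B)$. Letting $t\to0$ proves the claim.

*Step 3: the solution is normal.* Fix $l$, and put $F=B_l$ and $C=SFS^{-1}$. The relations $FB_k=B_kF$ can be written as $FV_k=V_kC$ for $0\le k\le N$.

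Let $E$ and $E'$ be the range projections in $M_2(\mathcal M)$ of the columns $\binom1F$ and $\binom1C$. Both are equivalent to $1\oplus0$, so they have the same trace. Let $\mathbf V_k=V_k\oplus V_k$. From $\mathbf V_k\binom1C=\binom1FV_k$ we get $E\mathbf V_kE'=\mathbf V_kE'$. By (3),
$$\sum_k\|E\mathbf V_k(1-E')\|_2^2=\sum_k\|E\mathbf V_k\|_2^2-\sum_k\|\mathbf V_kE'\|_2^2=\tau(E)-\tau(E')=0.$$
The row $(1,F^*)$ is fixed by $E$, and the column $\binom{-C^*}1$ is fixed by $1-E'$. Multiplying $E\mathbf V_k(1-E')=0$ by them gives $F^*V_k=V_kC^*$.

For $k=0$ this says that $C^*=SF^*S^{-1}$. Hence, for every $k$,
$$B_l^*B_k=V_kC^*S=B_kB_l^*.$$
So the real and imaginary parts of all the $B_k$ commute, and so do their resolvents. They are therefore measurable functions on one probability space. Since $R(B)=0$ almost everywhere, our assumption yields $S^2\ge1+\delta^2$. Now (4) gives $b\ge\ln(1+\delta^2)>0$, a contradiction. □

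*Proof of Theorem 1.* The proof has four steps.

*Step 1: the relations.* Choose a finite dimensional $V$ with $\sigma(V,Z_V)<1$, and take $a_1,\dots,a_N$ from Lemma 1. After adding small multiples of a basis, we may assume that the $a_k$ span $V$. Choose $\delta\in(0,1)$ with
$$\theta_0^2:=\delta^2+\sum_{k=1}^N\|a_k\|^2<1.$$
Put $a_0=h$ and $\mathbf a(x)=(a_0(x),\dots,a_N(x))$.

By Hilbert's basis theorem, the homogeneous polynomials vanishing on $\mathbf a(D)$ generate an ideal with finitely many homogeneous generators $P$. A common zero $y$ of these generators satisfies all linear relations among the $a_k$. So $y_k=z(a_k)$ for a linear map $z$ on $V$, and this $z$ is virtual. Hence $|y_0|^2\le\sum_{k\ge1}|y_k|^2$.

Let $\mathcal R$ consist of the commutators and of the polynomials $P(1,u_1,\dots,u_N)$, with the factors of each monomial in some fixed order. Then Lemma 4 applies and provides $\eta>0$.

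*Step 2: a matrix of linear forms.* We linearize the relations in the usual way; compare [20]. Let $m\ge2$ bound the degrees of the generators. Let $r$ be the number of words $w$ of length at most $m$ in the letters $1,\dots,N$, including the empty word.

For $R=\sum_wc_wu_w\in\mathcal R$, let $L_R(y)$ be the square matrix of order $r+1$ that maps $((\xi_w)_w,\xi)$ to the vector with components
$$y_0\xi_\emptyset-y_0\xi,\qquad y_0\xi_{kw}-y_k\xi_w\quad(1\le k\le N,\ |w|<m),\qquad y_0\sum_wc_w\xi_w .$$
When we substitute $y=(1,B_1,\dots,B_N)$, the leading $r\times r$ block is triangular with unit diagonal, and its Schur complement is $R(B)$.

For scalars this gives $\det L_R(y)=y_0^{r+1-\deg P}P(y)$ if $R$ comes from a generator $P$, and $\det L_R(y)=0$ if $R$ is a commutator. Thus $L_R(\mathbf a(x))$ has rank at most $r$ for all $x\in D$.

Let $M(y)=\sum_kM_ky_k$ be the direct sum of all the $L_R(y)$ and of $s$ copies of the column $(\delta y_0,y_1,\dots,y_N)^T$. Then
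$$\operatorname{rank}M(\mathbf a(x))\le\varrho:=s+r|\mathcal R|\qquad\forall x\in D.\tag5$$
The entries of $M(\mathbf a(\cdot))$ lie in the complexification of $H$. Their squared norms add up to $s\theta_0^2+C_0$, where $C_0$ does not depend on $s$. We fix $s$ so large that
$$\theta_1^2:=(s\theta_0^2+C_0)/\varrho<1.$$
Then we fix $\kappa\ge\max(1,1/\eta)$ with $\eta\ln(\eta\kappa)\ge s\ln(1/\delta)$.

*Step 3: a Schatten quasi-norm inequality.* For a matrix $X$ with singular values $s_i(X)$, put
$$\Psi(X)=\ln\det(1+X^*X),\qquad\|X\|_p^p=\sum_is_i(X)^p.$$
The function $\Psi$ is additive on direct sums, does not increase under multiplication by contractions, and is at least $\ln\det X^*X$.

Let $T_0,\dots,T_N$ be *arbitrary* complex matrices of a common size, and let $M(T)=\sum_kM_k\otimes T_k$. We claim that
$$\Psi(M(T))\ge2\varrho\sum_{i:\ s_i(T_0)\ge\kappa}\ln s_i(T_0).\tag6$$

Let $q$ be the number of terms in this sum. We may assume that $q\ge1$. Compress all $T_k$ to the corresponding left and right singular subspaces of $T_0$. This does not increase the left side of (6). So we may assume that $T_0=\Delta\ge\kappa$ is a diagonal $q\times q$ matrix and that $T_k=B_k\Delta$. Put $\ell=2\ln\det\Delta$. We must show that $\Psi(M(T))\ge\varrho\ell$.

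Each of the $s$ columns contributes at least $\ell+\ln\det(\delta^2+\sum_{k\ge1}B_k^*B_k)$. Each $L_R(T)$ contributes at least $r\ell$, as we see from its leading block. If $B$ is an $\eta$-solution, then (6) follows from Lemma 4.

Otherwise, some $R(B)$ has $j>\eta q$ singular values above $\eta$. Then there are isometries $U_1,U_2:\mathbb C^j\to\mathbb C^q$ with
$$|\det(U_1^*R(B)\Delta U_2)|\ge(\eta\kappa)^j.$$
Compress the last block row and the last block column of $L_R(T)$ by $U_1^*$ and $U_2$. The Schur complement formula gives
$$\Psi(L_R(T))\ge r\ell+2j\ln(\eta\kappa)\ge r\ell+2sq\ln(1/\delta).$$
Each column contributes at least $\ell-2q\ln(1/\delta)$, so (6) holds in this case as well.

Now apply (6) to $T/t$ and integrate with respect to $t^{p-1}dt$, where $0<p<1$. For $\lambda\ge0$,
$$\int_0^\infty\ln\Big(1+\frac{\lambda^2}{t^2}\Big)t^{p-1}dt=\frac{\pi\lambda^p}{p\sin(\pi p/2)},\qquad\int_0^{\lambda/\kappa}2\ln\frac\lambda t\;t^{p-1}dt=\frac{2\lambda^p(1+p\ln\kappa)}{p^2\kappa^p}.$$
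Therefore
$$\|M(T)\|_p^p\ge\varrho\,\gamma_p\|T_0\|_p^p,\qquad\gamma_p=\frac{\sin(\pi p/2)}{\pi p/2}\cdot\frac{1+p\ln\kappa}{\kappa^p}.\tag7$$
The essential point is that $\gamma_p=1-O(p^2)$, so that $\gamma_p^{1/p}\to1$ as $p\to0$. We fix $p$ with $\theta:=\theta_1\gamma_p^{-1/p}<1$.

*Step 4: tensorization.* Let $Q$ be a rule with $n$ nodes. Write $\mathbf M=M(\mathbf a(\cdot))$ and
$$X_j=Q\big(\mathbf M^{\otimes j}\otimes h^{\otimes(d-j)}\big),\qquad0\le j\le d.$$
Up to permutations of rows and columns, $X_{j+1}=M(T)$ with
$$T_k=Q\big(\mathbf M^{\otimes j}\otimes a_k\otimes h^{\otimes(d-j-1)}\big),$$
and here $T_0=X_j$. By (5), $X_d$ has rank at most $n\varrho^d$. Using (7) $d$ times and then Hölder's inequality, we get
$$(\varrho\gamma_p)^d|Q(h_d)|^p\le\|X_d\|_p^p\le(n\varrho^d)^{1-p/2}\|X_d\|_2^p.$$
Hence
$$|Q(h_d)|\le n^{1/p}\gamma_p^{-d/p}\varrho^{-d/2}\,\|Q(\mathbf M^{\otimes d})\|_2.$$
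Let the $f_k$ be the entries of $n^{1/p}\gamma_p^{-d/p}\varrho^{-d/2}\mathbf M^{\otimes d}$. Their squared norms add up to $(n^{1/p}\theta^d)^2$, and Lemma 3 completes the proof. □

## 4. TRACTABILITY

We first characterize strong tractability, again with no assumption on the space.

**Theorem 2.** *Let $H$ be arbitrary.*

(i) *If $\sigma^{\rm real}=1$, then $e^{\rm ran}(n,d)\le n^{-1/2}$ for all $n,d\ge1$.*

(ii) *If $\sigma^{\rm real}<1$, then there are $c,C>0$ such that $n^{\rm ran}(\varepsilon,d)\ge cd-C\ln\frac5{1-\varepsilon}$ for all $\varepsilon$ and $d$.*

*In particular, the problem is strongly tractable iff $\sigma^{\rm real}=1$.*

*Proof.* For (i), apply Lemma 2 to measures on $D$ with $\beta\to1$.

For (ii), take the $a_k$ from Lemma 1 and choose $\delta\in(0,1)$ with
$$\theta:=(1+\delta)\Big(\delta^2+\sum_k\|a_k\|^2\Big)^{1/2}<1.$$
In $\ell_2$, let $v(x)=(\delta h(x),a_1(x),a_2(x),\dots)$ and $e=(\delta^{-1},0,0,\dots)$. Then $\langle e,v(x)\rangle=h(x)$ and $|h(x)|\le|v(x)|$. We claim that every tensor
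$$y=\sum_{i=1}^nc_i\,v(x_{i,1})\otimes\dots\otimes v(x_{i,d})$$
satisfies
$$|\langle e^{\otimes d},y\rangle|\le(1+\delta)^d\delta^{-2n}|y|.\tag8$$

This is trivial if $d=0$ or $n=0$. Otherwise write $e=e'+e''$, where $e'$ is the orthogonal projection of $e$ onto the span of $v(x_{1,1})$. Then $|e'|\le1$ and $|e''|\le\delta^{-1}$. Contracting the first factor of $y$ with $e'$ gives a tensor with $n$ terms and norm at most $|y|$. Contracting it with $e''$ gives a tensor with $n-1$ terms and norm at most $|y|/\delta$. By induction on $d$, the left side of (8) is at most
$$(1+\delta)^{d-1}\big(\delta^{-2n}+\delta^{-2n+1}\big)|y|.$$
This proves (8).

Take $y=Q(v^{\otimes d})$. Then Lemma 3 applies with $\alpha=\delta^{-2n}\theta^d$, and (ii) follows. □

For the converse of Theorem 1, virtual points must be simulated by function values. In infinite dimension we do this under the following assumption.

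**(E)** The domain $D\subseteq\mathbb R$ is a non-degenerate interval, and there is a function $\psi$ without zeros on $D$ such that:

- the functions $\psi g$, with $g$ a real polynomial, form a dense subspace of $H$;
- for an orthonormal basis $(e_k)$ of $H$, the functions $e_k/\psi$ extend to entire functions $\tilde e_k$, and $\sum_k|\tilde e_k(\zeta)|^2\le\exp(A(1+|\zeta|)^A)$ for some $A\ge1$ and all $\zeta\in\mathbb C$;
- the function $x\,h(x)$ belongs to $H$.

Under (E), for each $f\in H_d$ the function $f/\psi^{\otimes d}$ has an entire extension $\tilde f$, and
$$|\tilde f(\zeta)|\le\|f\|\prod_{j=1}^d\exp\big(A(1+|\zeta_j|)^A\big).\tag9$$

**Theorem 3.** *Assume that $\dim H<\infty$ or that (E) holds. If $\sigma^{\rm virt}=1$, then the problem is tractable, and linear non-adaptive randomized algorithms achieve this. Hence exactly one of the following holds.*

(i) *$\sigma^{\rm real}=1$, and the problem is strongly tractable.*

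(ii) *$\sigma^{\rm real}<\sigma^{\rm virt}=1$, and the problem is tractable but not strongly tractable.*

(iii) *$\sigma^{\rm virt}<1$, and the problem suffers from the curse of dimensionality.*

*Proof.* In view of Theorems 1 and 2, only the first assertion needs proof.

*Finite dimensional spaces.* We have $\sigma(H,Z_H)=1$. The operators $T_z$ with $z\in Z_H$ and trace one form a compact set, so their finite non-negative combinations form a closed cone. The supremum defining $\sigma(H,Z_H)$ is therefore attained. This gives a measure as in Lemma 2 with $\beta=1$ and with, say, $J$ atoms.

Let $z$ be one of the atoms, and suppose that $F\in H_m$ vanishes at all diagonal points $(x,\dots,x)$. Expanding $F$ in a basis turns this into a homogeneous polynomial identity. Hence $z^{\otimes m}(F)=0$. So $z^{\otimes m}$ is a complex linear combination of evaluations at diagonal points. These evaluations are symmetric tensors, so $(m+1)^{\dim H}$ of them suffice.

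Now group the equal factors in (1). One sample $Y(f)$ can then be computed exactly from $(d+1)^{J\dim H}$ function values. Thus
$$n^{\rm ran}(\varepsilon,d)\le(d+1)^{J\dim H}\lceil\varepsilon^{-2}\rceil .$$

*Spaces satisfying (E).* We first construct a contractive measure on $\mathbb C$. Let $V$ be spanned by $h$ and by $\psi x^k$ for $0\le k\le m$. For $z\in Z_V$, the numbers $y_k=z(\psi x^k)$ satisfy
$$y_0y_{k+1}=y_1y_k\qquad\text{and}\qquad y_k^2=y_{k-1}y_{k+1}\qquad(0<k<m).$$
Hence either $y_k=y_0\zeta^k$ for some $\zeta\in\mathbb C$, or $y_0=\dots=y_{m-1}=0$. Since $\sigma(V,Z_V)=1$, we obtain a finite measure $\nu_m$ on $\mathbb C$ with
$$1-m^{-1}-\|h-\psi g\|\le\|g\|_{L_2(\nu_m)}\le\|\psi g\|\qquad\text{for }\deg g<m.$$
Every fixed moment of $\nu_m$ stays bounded as $m\to\infty$. So a subsequence converges weakly, together with all moments, to a finite measure $\nu$ with
$$1-\|h-\psi g\|\le\|g\|_{L_2(\nu)}\le\|\psi g\|\qquad\text{for all real polynomials }g.\tag{10}$$
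By density and (9), $\nu$ is contractive for the maps $f\mapsto\tilde f(\zeta)$, and $\int|\tilde h|^2d\nu=1$. We symmetrize $\nu$ under conjugation.

Next we truncate. Contractivity gives $\int|\zeta|^2|\tilde h|^2d\nu\le\|xh\|^2$. Restrict $\nu$ to the disk of radius
$$R=1+3\|xh\|\sqrt d/\varepsilon.$$
Then $1-\beta^d\le\varepsilon^2/9$. By Lemma 2, $\lceil9\varepsilon^{-2}\rceil$ samples give error at most $\varepsilon/2$.

It remains to compute $\tilde f(\zeta)$ for $\|f\|\le1$ and $|\zeta_j|\le R$. Fix an interior point $x_0$ of $D$, and let
$$\phi_j(t)=x_0+t\operatorname{Im}\zeta_j+t^2(x_0-\operatorname{Re}\zeta_j),\qquad F(t)=\tilde f(\phi_1(t),\dots,\phi_d(t)).$$
Then $F(\mathrm i)=\tilde f(\zeta)$. There is $t_0\in(0,1]$, independent of $\zeta$, such that all $\phi_j(t)$ lie in $D$ for $t\in[-t_0,t_0]$. For such $t$, the value $F(t)$ costs one value of $f$.

By (9), $|F(t)|\le\exp(CdR^A)$ on the circle $|t|=5$. Interpolate $F$ at $m$ distinct points of $[-t_0,t_0]$. By Hermite's remainder formula, the error at $t=\mathrm i$ is at most
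$$\omega=2^{1-m}\exp(CdR^A).$$
In (1), this error is divided by $\prod_j\tilde h(\zeta_j)$, and the density of the samples cancels this denominator in mean square. So (1) changes in root mean square by at most
$$\omega\,\nu(\mathbb C)^{d/2}\le\omega\|\psi\|^d.$$
This is at most $\varepsilon/2$ for some $m=O(dR^A+\ln\varepsilon^{-1})$, which proves tractability. □

All three cases occur within one family of three dimensional spaces.

**Example 1.** Let $H$ consist of the polynomials $c_0+c_1x+c_2x^2$ on $\mathbb R$, with squared norm $c_0^2+\gamma c_1^2+c_2^2$, where $\gamma>0$. Let $h=x/\sqrt\gamma$. Then $I_d(f)$ is a multiple of $\partial_1\cdots\partial_df(0)$.

For $\gamma\le\frac12$, masses $\gamma/2$ at $\pm1$ show that $\sigma^{\rm real}=1$. For $\gamma>\frac12$, the inequality $|x|\le(1+x^2)/2$ gives $(\sigma^{\rm real})^2\le1/(2\gamma)<1$.

For $\gamma\le1$, masses $\gamma/3$ at the cube roots of unity form a contractive measure with $\beta=1$. The polynomial $t\mapsto f(\operatorname{Re}\zeta+t\operatorname{Im}\zeta)$ has degree at most $2d$, so $f(\zeta)$ costs $2d+1$ real values.

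For $\gamma>1$, every virtual point satisfies
$$|z(x)|^2=|z(1)z(x^2)|\le\tfrac12\big(|z(1)|^2+|z(x^2)|^2\big).$$
Hence $(\sigma^{\rm virt})^2\le1/\gamma<1$.

For each fixed $\varepsilon$ and $d\to\infty$ we therefore have
$$n^{\rm ran}(\varepsilon,d)=\begin{cases}\Theta(1)&\text{if }\gamma\le1/2,\\ \Theta(d)&\text{if }1/2<\gamma\le1,\\ e^{\Theta(d)}&\text{if }\gamma>1.\end{cases}$$
In particular, the linear bound of Theorem 2 cannot be improved in general.

*Remark 1.* The derivation of (10) used only the density of polynomials. It therefore applies to the Sobolev spaces $H^s[-1,1]$, $s>\frac12$, with any equivalent Hilbert norm and $\psi=1$. In these spaces the Chebyshev polynomials have polynomially growing norms, whereas their values grow exponentially off $[-1,1]$. So (10) forces $\nu$ to be supported on $[-1,1]$, and Lemma 2 applies with real nodes. Thus Theorem 1 is sharp for these spaces too, and case (ii) does not occur.

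## 5. LINEAR OPERATORS

Let $S$ be a compact operator from $H$ into a Hilbert space, normalized so that $\|S\|=1$. Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S^*S$, and let $h$ be a unit eigenfunction for $\lambda_1$. We define $n^{\rm ran}(\varepsilon,S^{\otimes d})$ as in Section 2.1.

For $\Lambda^{\rm all}$ in the worst case setting, the curse holds iff $\lambda_2=1$; compare [4, 16]. For $\Lambda^{\rm std}$ there is one further obstruction.

**Theorem 4.** (i) *For every $H$, if $\lambda_2=1$ or $\sigma^{\rm virt}<1$, then $S^{\otimes d}$ suffers from the curse of dimensionality in the randomized setting for $\Lambda^{\rm std}$.*

(ii) *Let $\lambda_2<1$ and $\sigma^{\rm virt}=1$. Assume that $\dim H<\infty$, or that (E) holds, or that $\sigma^{\rm real}=1$. Then*
$$n^{\rm ran}(\varepsilon,S^{\otimes d})\le C_\varepsilon\,d^{\,C(1+\ln\varepsilon^{-1})},$$
*where $C$ is independent of $\varepsilon$ and $d$, and $C_\varepsilon$ is independent of $d$. If $\dim H<\infty$, then $C_\varepsilon$ is at most polynomial in $\varepsilon^{-1}$.*

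*Proof.* (i) By [13] (see [10, Lemma 11]), the $n$th minimal randomized error of an operator between Hilbert spaces is at least half of its $2n$th singular value, even for $\Lambda^{\rm all}$. If $\lambda_2=1$, then $S^{\otimes d}$ has at least $2^d$ singular values equal to one, and the curse follows.

Put $v=Sh$. Since $I_d(f)=\langle S^{\otimes d}f,v^{\otimes d}\rangle$, the functional $I_d$ is no harder than $S^{\otimes d}$. This reduction is taken from [16]. So Theorem 1 covers the case $\sigma^{\rm virt}<1$.

(ii) Write $S=S_0+S_1$ with $S_0=\langle\cdot,h\rangle v$. Then $S_1h=0$, the range of $S_1$ is orthogonal to $v$, and $\|S_1\|=\sqrt{\lambda_2}$. Put $\kappa=(1+\sqrt{\lambda_2})/2$, and let $k\ge1$ be the least integer with $\kappa^k\le\varepsilon/2$.

The operator $S_1$ is compact and the functions $K(\cdot,x)$ span a dense subspace. So there is an operator $Uf=\sum_{i=1}^mf(x_i)g_i$ with $g_i\perp v$ and
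$$\|S_1-U\|\le\min\{1-\kappa,\ \varepsilon/(2k)\}.$$
If $\dim H<\infty$, we take $U=S_1$ and $m=\dim H$. Let $T=U-\langle\cdot,h\rangle Uh$. Then $Th=0$, $\|S_1-T\|\le\varepsilon/(2k)$, and $\|T\|\le\|U\|\le\kappa$.

For $u\subseteq\{1,\dots,d\}$, consider $S_1^{\otimes u}\otimes S_0^{\otimes u^c}$ and $T^{\otimes u}\otimes S_0^{\otimes u^c}$. Both vanish on the orthogonal complement of $(h^\perp)^{\otimes u}\otimes h^{\otimes u^c}$, and both map into $(v^\perp)^{\otimes u}\otimes v^{\otimes u^c}$. For different $u$ these subspaces are orthogonal. Hence
$$\Big\|S^{\otimes d}-\sum_{|u|\le k}T^{\otimes u}\otimes S_0^{\otimes u^c}\Big\|\le\max\{k\|S_1-T\|,\ \kappa^k\}\le\varepsilon/2 .$$

Substitute the definition of $T$. The sum splits into at most $J=(2d+1)^k$ terms. Each term is $U^{\otimes w}\otimes I_{d-|w|}$ with $|w|\le k$, tensored with a fixed vector of norm at most one.

In each term, replace $I_{d-|w|}$ by a linear randomized algorithm with error at most $\varepsilon/(2J)$, taken from Theorem 2 or Theorem 3. Tensoring a linear random error operator with a fixed contraction does not increase its mean square norm. So the total error is at most $\varepsilon$. The number of function values is at most $Jm^k$ times a polynomial in $d$ and $J/\varepsilon$. Since $k=O(1+\ln\varepsilon^{-1})$, the claim follows. □

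For $L_2$-approximation, the given weight is itself a contractive measure with $\beta=1$. The second obstruction therefore never arises for that problem, in agreement with [22].

## 6. APPLICATION TO THE GAUSSIAN KERNEL

Let $D$ be a non-degenerate interval and let $K(x,y)=e^{-(x-y)^2/2}$. Other length scales reduce to this one by rescaling $D$. With $\psi(x)=e^{-x^2/2}$, the functions $\psi x^k/\sqrt{k!}$ form an orthonormal basis of $H$. So (E) holds whenever $xh\in H$.

**Theorem 5.** *Let $H$ be the space with the Gaussian kernel.*

(i) *If $xh\in H$, then $I_d$ is tractable.*

(ii) *Let $S$ and $h$ be as in Section 5, with $xh\in H$. Then $S^{\otimes d}$ suffers from the curse in the randomized setting for $\Lambda^{\rm std}$ iff it does so in the worst case setting for $\Lambda^{\rm all}$.*

(iii) *Let $D$ be compact and let $0\ne w\in L_1(D)$. The integration problem*
$$\int_{D^d}f(\mathbf x)\,w(x_1)\cdots w(x_d)\,d\mathbf x$$
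*is tractable, with the error measured relative to the initial error. It is strongly tractable iff $w\ge0$ almost everywhere or $w\le0$ almost everywhere.*

*Proof.* The monomials $\zeta^k/\sqrt{k!}$ are orthonormal for the planar measure $\nu$ with density $\pi^{-1}e^{-|\zeta|^2}$; see [2]. Thus $\nu$ is contractive, and $\int|\tilde h|^2d\nu=1$ for *every* unit vector $h$. The algorithm in the proof of Theorem 3 now gives (i). By Theorem 1 we then have $\sigma^{\rm virt}=1$, so (ii) follows from Theorem 4.

In (iii) we have $h=c\int_DK(\cdot,y)w(y)\,dy$ with a normalizing constant $c>0$. The integral is non-zero because $H$ is dense in $C(D)$. The function $x\mapsto xK(x,y)$ has norm $\sqrt{1+y^2}$. Hence $xh\in H$, and (i) applies. If $w$ has constant sign, strong tractability follows from Hinrichs's theorem [7], stated in Section 1.

Conversely, assume strong tractability. Then $\sigma^{\rm real}=1$ by Theorem 2. Contractive measures on $D$ have uniformly bounded mass, because $\psi$ is bounded below on $D$. A weak limit gives a contractive measure $\mu$ on $D$ with $\int h^2d\mu=1$.

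As in Lemma 2, we get $\langle f,h\rangle=\int fh\,d\mu$ for all $f\in H$. Therefore $h\,d\mu=cw\,dx$. By the Cauchy–Schwarz inequality, the functional $f\mapsto\int f|h|\,d\mu$ has norm at most one. This means that
$$c^2\iint K(x,y)\,|w(x)w(y)|\,dx\,dy\le1=c^2\iint K(x,y)\,w(x)w(y)\,dx\,dy .$$
Since $K>0$, the weight $w$ cannot change sign. □

## REFERENCES

[1] N. S. Bakhvalov, On approximate calculation of integrals, *Vestnik MGU, Ser. Mat. Mekh. Astron. Fiz. Khim.* **4** (1959), 3–18.

[2] V. Bargmann, On a Hilbert space of analytic functions and an associated integral transform, *Comm. Pure Appl. Math.* **14** (1961), 187–214.

[3] M. Dolbeault and A. Cohen, Optimal pointwise sampling for $L^2$ approximation, *J. Complexity* **68** (2022), 101602.

[4] M. Gnewuch and H. Woźniakowski, Quasi-polynomial tractability, *J. Complexity* **27** (2011), 312–330.

[5] L. Gurvits, Classical complexity and quantum entanglement, *J. Comput. System Sci.* **69** (2004), 448–484.

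[6] L. Gurvits, On the complexity of mixed discriminants and related problems, in *Mathematical Foundations of Computer Science 2005*, Lecture Notes in Comput. Sci. **3618**, Springer, 2005, 447–458.

[7] A. Hinrichs, Optimal importance sampling for the approximation of integrals, *J. Complexity* **26** (2010), 125–134.

[8] A. Hinrichs, D. Krieg, E. Novak and J. Vybíral, Lower bounds for the error of quadrature formulas for Hilbert spaces, *J. Complexity* **65** (2021), 101544.

[9] D. Krieg, Optimal Monte Carlo methods for $L^2$-approximation, *Constr. Approx.* **49** (2019), 385–403.

[10] D. Krieg, E. Novak and M. Ullrich, On the power of adaption and randomization, arXiv:2406.07108, version of June 2024.

[11] S. Lovett and J. Zhang, Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions, in *Proc. 47th ACM STOC*, 2015, 137–142.

[12] W. Lu and H. Wang, On the power of standard information for tractability for $L_2$-approximation in the randomized setting, arXiv:2101.03665.

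[13] E. Novak, Optimal linear randomized methods for linear operators in Hilbert spaces, *J. Complexity* **8** (1992), 22–36.

[14] E. Novak, I. H. Sloan and H. Woźniakowski, Tractability of tensor product linear operators, *J. Complexity* **13** (1997), 387–418.

[15] E. Novak and H. Woźniakowski, Lower bounds on the complexity for linear functionals in the randomized setting, *J. Complexity* **27** (2011), 1–22.

[16] E. Novak and H. Woźniakowski, Tractability of multivariate problems for standard and linear information in the worst case setting: Part I, *J. Approx. Theory* **207** (2016), 177–192.

[17] G. Parisi, On complex probabilities, *Phys. Lett. B* **131** (1983), 393–395.

[18] H. Schultz, Brown measures of sets of commuting operators in a type II$_1$ factor, *J. Funct. Anal.* **236** (2006), 457–489.

[19] A. M. Sinclair and R. R. Smith, *Finite von Neumann Algebras and Masas*, London Math. Soc. Lecture Note Ser. **351**, Cambridge Univ. Press, 2008.

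[20] L. G. Valiant, Completeness classes in algebra, in *Proc. 11th ACM STOC*, 1979, 249–261.

[21] J. Vybíral, A variant of Schur's product theorem and its applications, *Adv. Math.* **368** (2020), 107140.

[22] G. W. Wasilkowski and H. Woźniakowski, The power of standard information for multivariate approximation in the randomized setting, *Math. Comp.* **76** (2007), 965–988.
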